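\documentclass[a4paper,11pt]{article}

\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\REC}{\mathrm{REC}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Computability of simple games:\\
A short proof for the sixty-four possibilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider simple games on the recursive coalitions of countably many players.
Monotonicity, properness, strongness, nonweakness, finiteness, and computability divide them into sixty-four classes, and Kumabe and Mihara determined which classes are nonempty.
We give a short, self-contained proof of their entire classification.
All the infinite examples come from a four-player game in which one player is replaced by a committee, whose members are polled until two in a row agree.
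One polling order makes the game noncomputable; another makes it computable.

\emph{Journal of Economic Literature} Classifications: C71, C69, D71.
\end{abstract}

\section{Introduction}

Taking as their model the study of majority rule by \citet{may53}, \citet{km11} examined every combination of six axioms for simple games.
Four of the axioms (monotonicity, properness, strongness, and nonweakness) determine the \emph{type} of a game.
The other two say that the game is \emph{finite} (has a finite carrier) and that it is \emph{computable}.
Their classification shows that the infinite computable games and the infinite noncomputable games realize exactly the same types.

In this paper, we prove the whole classification (Theorem~\ref{main}) using a single voting rule:
\begin{quote}
\emph{Call the members of a committee in a fixed order, and adopt the first vote that is cast twice in a row. If this never happens, adopt the first member's vote.}
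\end{quote}
We let such a committee take one seat in a four-player game of the desired type.
Whatever the order, the resulting game is infinite and has that type.
If the members are called in increasing order, the game is noncomputable.
If they are called alternately from two recursively inseparable, recursively enumerable sets, then no recursive coalition can keep the roll call going forever, and the game is computable.

\bigskip

We close the Introduction by comparing this argument with earlier work.

The difficult part of the classification is the existence of infinite computable games.
\citet[Section~6.2]{km08a} obtained the first such game by a diagonal construction of sets of binary strings.
\citet[Appendix~A]{km08b} refined the construction so that the game satisfies all four conventional axioms.
The only earlier proof of the full classification that we know is that of \citet{km11} and its working-paper versions.
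It develops a family of such games in eleven lemmas and then treats nine more types one at a time.
For noncomputability, it appeals to a necessary condition from \citet{km08a}.

The idea of letting the first unanimous pair decide is already present in the ``d-strings'' of \citet{km11}.
There the pairs are $\{0,1\},\{2,3\},\ldots$, all of which a recursive coalition can split.
A second, diagonal stopping rule is therefore needed, and most of the work goes into reconciling the two rules.
Our change is to \emph{let the pairs overlap and put the diagonalization into the order of the players}.
No second stopping rule is then needed, and the conventional axioms can be checked without any recursion theory.

The other ingredients are known.
Replacing a player by a committee is the compounding of \citet{shapley64}; in a similar spirit, \citet{km08b} use products of games to obtain some infinite examples.
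For finite electorates, rules that consult groups in turn are studied by \citet{op08} and, with unanimity as the stopping condition, by \citet{ab24}.
Recursively inseparable sets go back to \citet{kleene50}.
Their use to produce an unbounded search that ends on every recursive binary sequence is the idea behind the Kleene tree \citep{kleene52}.

\section{Framework}

The definitions are those of \citet{km11}.

\subsection{Simple games}

The set of players is $N=\N=\{0,1,2,\ldots\}$.
A \textbf{coalition} is a recursive subset of~$N$, and $\REC$ denotes the set of coalitions.
We write $S^c=N\setminus S$, and we put $S(i)=1$ if $i\in S$ and $S(i)=0$ otherwise.
A \textbf{(simple) game} is a set $\omega\subseteq\REC$.
Its members \textbf{win}, and all other coalitions \textbf{lose}.
A game is
\begin{itemize}
\item \textbf{monotonic} if no winning coalition is included in a losing one;
\item \textbf{proper} if no two complementary coalitions both win;
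\item \textbf{strong} if no two complementary coalitions both lose;
\item \textbf{weak} if it is empty or has a \textbf{veto player}, that is, a player who belongs to every winning coalition.
\end{itemize}
The \textbf{type} of a game is the list of four signs recording whether it is monotonic, proper, strong, and nonweak.
Types are numbered lexicographically, from type~1 $(++++)$ and type~2 $(+++-)$ to type~16 $(----)$.

A coalition $K$ is a \textbf{carrier} of $\omega$ if $S\in\omega\Leftrightarrow S\cap K\in\omega$ for every coalition~$S$.
Games with a finite carrier are called \textbf{finite}, and the others \textbf{infinite}.

\subsection{The computability notion}

Let $\varphi_e$ be the partial function computed by the Turing program with code number~$e$.
We call $e$ a \textbf{characteristic index} for a coalition~$S$ if $\varphi_e(i)=S(i)$ for all~$i$.

\begin{definition}
A game is \textbf{computable} (or $\delta$-computable) if there is a partial recursive function that takes the value~1 at every characteristic index for a winning coalition and the value~0 at every characteristic index for a losing coalition.
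\end{definition}

We use only the following textbook facts \citep{soare87}.
The partial function $(e,i)\mapsto\varphi_e(i)$ is partial recursive, but no algorithm decides from~$e$ whether $\varphi_e(e)$ is defined (the halting problem).
If the relation $i\in S_e$ is recursive in $(e,i)$, then a characteristic index for $S_e$ can be computed from~$e$ (the Parameter Theorem).
Every partial recursive function has infinitely many code numbers.
Every infinite recursively enumerable set can be listed effectively without repetitions.

\section{Overview of the Results}

Table~\ref{results} displays the sixty-four classes, with types that behave alike sharing a row.

\begin{table}[ht]
\caption{Which Classes Contain a Game}\label{results}
\begin{center}
\small
\begin{tabular}{lccccc}\hline\hline
 & \multicolumn{2}{c}{Finite} & & \multicolumn{2}{c}{Infinite}\\
\cline{2-3}\cline{5-6}
Types & Noncomp. & Comp. & & Noncomp. & Comp.\\ \hline
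1, 3, 4, 5, 7, 9, 11, 12, 13, 15 & no & yes & & yes & yes\\
2 & no & yes & & no & no\\
6, 8, 10, 14, 16 & no & no & & no & no\\ \hline
\end{tabular}
\end{center}
\end{table}

\begin{theorem}[\citealp{km11}]\label{main}
Each of the sixty-four classes is nonempty if and only if its entry in Table~\ref{results} is ``yes.''
\end{theorem}

Comparing the last two columns gives their independence result.

\begin{corollary}
A type contains an infinite computable game exactly when it contains an infinite noncomputable game.
\end{corollary}

Section~\ref{prelim} proves the ``no'' entries and gives a type-preserving construction.
Section~\ref{finite} proves the ``yes'' entries for finite games, and Section~\ref{infinite} those for infinite games.

\section{Preliminary Results}\label{prelim}

We begin with three well-known observations.

\begin{lemma}\label{empty}
\textup{(i)}~Finite games are computable.
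\textup{(ii)}~Weak games are proper.
\textup{(iii)}~Games that are both strong and weak are monotonic and finite.
\end{lemma}

\begin{proof}
(i)~Let $K$ be a finite carrier.
From a characteristic index for~$S$, compute $S\cap K$ and look it up in a finite table.

(ii)~The empty game is proper, and a veto player cannot belong to both $S$ and~$S^c$.

(iii)~A strong game is nonempty, so if it is also weak, it has a veto player~$i$.
The coalitions without~$i$ lose.
By strongness their complements, the coalitions with~$i$, win.
Hence the game is monotonic and has carrier~$\{i\}$.
\end{proof}

Part~(i) accounts for the first column of Table~\ref{results}.
Part~(ii) rules out types 6, 8, 14, and~16, which are weak and nonproper.
Part~(iii) rules out type~10 $(-++-)$ and the infinite games of type~2.
This proves every ``no'' entry.

\medskip

To build examples, let $M=\{0,1,2,3\}$.
A \textbf{base game} is a nonempty family $v$ of subsets of~$M$.
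Its type is defined as above, with $M$ in place of~$N$.
We give the seat of player~3 to the \textbf{committee} $C=\{3,4,5,\ldots\}$.

\begin{definition}
A \textbf{committee rule} is a function $g\colon\REC\to\{0,1\}$ such that, for all coalitions $S$ and~$T$,
\[
g(C)=1,\qquad g(S^c)=1-g(S),\qquad S\subseteq T\ \Rightarrow\ g(S)\le g(T).
\]
Given such a rule, define $\pi(S)\subseteq M$ by
\[
\pi(S)=\begin{cases}
S\setminus C & \text{if } g(S)=0,\\
(S\setminus C)\cup\{3\} & \text{if } g(S)=1.
\end{cases}
\]
For a base game~$v$, define the game $v[g]=\{S\in\REC:\pi(S)\in v\}$.
\end{definition}

\begin{lemma}\label{type}
Let $v$ be a base game that either has no veto player or has $0$ as a veto player.
Then $v[g]$ has the same type as~$v$, for every committee rule~$g$.
\end{lemma}

\begin{proof}
For $X\subseteq M$, let $\sigma(X)$ be the coalition $\{i\in N:\min\{i,3\}\in X\}$.
If $3\in X$, then $\sigma(X)\supseteq C$, so $g(\sigma(X))=1$.
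Otherwise $\sigma(X)^c\supseteq C$, so $g(\sigma(X))=0$.
Hence $\pi(\sigma(X))=X$, and we have
\[
S\in v[g]\iff\pi(S)\in v,\qquad X\in v\iff\sigma(X)\in v[g].
\]
Both $\pi$ and $\sigma$ preserve inclusions and complements.
They therefore carry a pair of sets violating monotonicity, properness, or strongness in one game to a pair violating the same axiom in the other.

If $0$ is a veto player of~$v$, then it is one of~$v[g]$.
If $v$ has no veto player, then for each $i\in N$ some $X\in v$ omits $\min\{i,3\}$, and the winning coalition $\sigma(X)$ omits~$i$.
In this case $v[g]$ is nonweak.
\end{proof}

\section{Finite Games}\label{finite}

Table~\ref{base} gives a base game for each of the eleven remaining types.

\begin{table}[ht]
\caption{The Base Games}\label{base}
\begin{center}
\footnotesize
\begin{tabular}{rlcccc}\hline\hline
 & & \multicolumn{3}{c}{Witness against} & \\ \cline{3-5}
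Type & $X$ wins iff & monotonicity & properness & strongness & $D$\\ \hline
1 $(++++)$  & $x_0+x_1+x_3\ge2$ & & & & $\{0\}$\\
2 $(+++-)$  & $x_0=1$ & & & & none\\
3 $(++-+)$  & $|X|\ge3$ & & & $\{0,1\}$ & $\{0,1\}$\\
4 $(++--)$  & $x_0=x_3=1$ & & & $\{0\}$ & $\{0\}$\\
5 $(+-++)$  & $x_0+x_3\ge1$ & & $\{0\}$ & & $\emptyset$\\
7 $(+--+)$  & $x_0x_1+x_2x_3\ge1$ & & $\{0,1\}$ & $\{0,2\}$ & $\{2\}$\\
9 $(-+++)$  & $x_0+x_1+x_3$ is odd & $\{0,3\}$ & & & $\emptyset$\\
11 $(-+-+)$ & $x_0+x_1+x_3=1$ & $\{0,3\}$ & & $\emptyset$ & $\emptyset$\\
12 $(-+--)$ & $x_0=1$ and $x_3=0$ & $\{0,3\}$ & & $\emptyset$ & $\{0\}$\\
13 $(--++)$ & $|X|\in\{1,2,4\}$ & $\{0,1,2\}$ & $\{0,1\}$ & & $\emptyset$\\
15 $(---+)$ & $x_0+x_3=1$ & $\{0,3\}$ & $\{0\}$ & $\emptyset$ & $\emptyset$\\ \hline
\end{tabular}

\medskip
\parbox{115mm}{Here $X\subseteq M$ and $x_i=X(i)$.
The witness against monotonicity is a losing superset of the winning set~$\{0\}$.
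The witness against properness wins, as does its complement.
The witness against strongness loses, as does its complement.
The last column is used in Section~\ref{infinite}.}
\end{center}
\end{table}

The witnesses establish the minus signs for the first three axioms.
We check the other signs, referring to each game by its row number.
\begin{itemize}
\item \emph{Monotonicity.}
The conditions defining games 1--5 and~7 remain true when $X$ grows.
\item \emph{Properness and strongness.}
Complementation turns $s=x_0+x_1+x_3$ into $3-s$, so games 1 and~9 are proper and strong, and game~11 is proper.
Games 2, 3, 4, and~12 are proper because any two winning sets meet.
Games 2 and~5 are strong because every set containing~0 wins.
Game~13 is strong because the complement of a losing set has size 4 or~1.
\item \emph{Weakness.}
Player~0 is a veto player of games 2, 4, and~12.
The other games have no veto player: in games 1 and~3 all three-element sets win, in game~7 both $\{0,1\}$ and $\{2,3\}$ win, and in the rest both $\{0\}$ and $\{3\}$ win.
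\end{itemize}

The last item also shows that Lemma~\ref{type} applies to every $v$ in the table.
Take the committee rule $g(S)=S(3)$.
Then $v[g]$ has the type of~$v$ and has the finite carrier~$M$, so it is computable by Lemma~\ref{empty}.
This proves the ``yes'' entries for finite games.

\section{Infinite Games}\label{infinite}

Fix a base game $v$ from Table~\ref{base}, of any type other than~2.
The set $D\subseteq\{0,1,2\}$ in its row has the following property:
\begin{equation}\label{pivot}
\text{exactly one of $D$ and $D\cup\{3\}$ belongs to $v$.}
\end{equation}
By Lemma~\ref{type}, it suffices to find two committee rules $g$ for which $v[g]$ is infinite, one making it noncomputable and the other computable.

\subsection{A class of infinite games}

A \textbf{roll call} is an infinite sequence $p=(p_0,p_1,\ldots)$ of distinct members of~$C$; it need not list all of them.
The \textbf{votes} of a coalition $S$ are $S(p_0),S(p_1),\ldots$\,.
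We say that $S$ \textbf{repeats at}~$n$ if $S(p_n)=S(p_{n+1})$.
Define
\[
g_p(S)=\begin{cases}
S(p_n) & \text{if $n$ is the least number at which $S$ repeats},\\
S(p_0) & \text{if $S$ never repeats}.
\end{cases}
\]

\begin{lemma}\label{rule}
For every roll call~$p$, the function $g_p$ is a committee rule.
\end{lemma}

\begin{proof}
All votes of $C$ are~1, so $g_p(C)=1$.
The coalitions $S$ and $S^c$ have opposite votes and repeat at the same places, so $g_p(S^c)=1-g_p(S)$.

Let $S\subseteq T$.
If neither coalition ever repeats, then $g_p(S)=S(p_0)\le T(p_0)=g_p(T)$.
Otherwise, let $n$ be the least number at which at least one of them repeats.
Suppose $S$ repeats at~$n$.
If $g_p(S)=1$, then $p_n,p_{n+1}\in S\subseteq T$, so $g_p(T)=1$.
Suppose instead that $T$ repeats at~$n$.
If $g_p(T)=0$, then $p_n$ and $p_{n+1}$ lie outside~$T$, hence outside~$S$, so $g_p(S)=0$.
In both cases $g_p(S)\le g_p(T)$.
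\end{proof}

\begin{lemma}\label{nocarrier}
For every roll call~$p$, the game $v[g_p]$ is infinite.
\end{lemma}

\begin{proof}
Given a finite set~$K$, choose $m$ with $p_{2m},p_{2m+1}\notin K$.
Let
\[
S=D\cup\{p_{2j}:j<m\},\qquad T=S\cup\{p_{2m},p_{2m+1}\}.
\]
The votes of $S$ are $(10)^m000\ldots$ and those of $T$ are $(10)^m11000\ldots$, where $(10)^m$ stands for $m$ copies of~$10$.
Thus $\pi(S)=D$ and $\pi(T)=D\cup\{3\}$.
By~\eqref{pivot}, exactly one of $S$ and $T$ wins.
Since $S\cap K=T\cap K$, the set $K$ is not a carrier.
\end{proof}

\subsection{Noncomputable games}

For the increasing order, a standard reduction from the halting problem applies \citep[compare][Lemma~1]{km08a}.

\begin{lemma}\label{noncomp}
If $p_n=n+3$ for all~$n$, then $v[g_p]$ is noncomputable.
\end{lemma}

\begin{proof}
For $e\in\N$, let
\[
S_e=D\cup\{p_{2j}:\text{program $e$ on input $e$ does not halt within $j$ steps}\}.
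\]
Since $p_{2j}=2j+3$, the relation $i\in S_e$ is recursive in $(e,i)$.
So we can compute a characteristic index for $S_e$ from~$e$.
If $\varphi_e(e)$ is defined, the votes of $S_e$ are $(10)^m000\ldots$ for some~$m$, and $\pi(S_e)=D$.
If not, they are $101010\ldots$, and $\pi(S_e)=D\cup\{3\}$.
By~\eqref{pivot}, an algorithm for $v[g_p]$ would distinguish these two cases and so solve the halting problem.
\end{proof}

\subsection{Computable games}

It remains to choose an order in which every coalition repeats.

\begin{lemma}\label{comp}
There is a roll call $p$ for which $v[g_p]$ is computable.
\end{lemma}

\begin{proof}
For $b\in\{0,1\}$, let
\[
A_b=\{e\ge3:\varphi_e(e)\text{ is defined and equals }b\}.
\]
These two sets are disjoint and recursively enumerable.
They are infinite, since the constant function~$b$ has infinitely many code numbers.
List $A_0$ as $p_0,p_2,p_4,\ldots$ and $A_1$ as $p_1,p_3,p_5,\ldots$, effectively and without repetitions.
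Then $p$ is a roll call, and $n\mapsto p_n$ is recursive.

Suppose that some coalition never repeats.
Then either it or its complement has votes $101010\ldots$; call that coalition~$R$.
Thus $R(i)=1-b$ whenever $i\in A_b$.
Take a characteristic index $e\ge3$ for~$R$, and put $b=R(e)=\varphi_e(e)$.
Then $e\in A_b$, so $R(e)=1-b$, a contradiction.

Hence every coalition~$S$ repeats.
Given a characteristic index for~$S$, compute $S(p_0),S(p_1),\ldots$ until two consecutive values agree.
Their common value is $g_p(S)$.
Together with $S(0)$, $S(1)$, and $S(2)$, it gives $\pi(S)$, which we look up in the finite family~$v$.
\end{proof}

The games of Lemmas \ref{noncomp} and~\ref{comp} have the type of~$v$ by Lemmas \ref{type} and~\ref{rule}, and they are infinite by Lemma~\ref{nocarrier}.
This completes the proof of Theorem~\ref{main}.\footnote{%
\citet{km11} choose their noncomputable examples to have a finite winning coalition and a cofinite losing coalition, and they note that the computable ones can be modified so that $\emptyset$ loses.
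Our games $v[g_p]$ have all three properties.
Let $L=\{0,1,2,p_0,p_1\}$.
For $X\in v$, the finite coalition $\sigma(X)\cap L$ repeats at~0 and has image $X$ under~$\pi$, so it wins.
The coalitions $\emptyset$ and $L^c$ both have image~$\emptyset$, which loses in every game of Table~\ref{base}.}

\end{document}
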